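# Data augmentation with uniformly bounded convergence rates for non-Gaussian state space models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal working parameters for recentering and rescaling a latent AR(1) process are known when the observations are Gaussian and a single parameter is unknown. We remove both restrictions. First, we derive the optimal working parameters in closed form for general smooth observation densities. We then study an explicit affine scheme for estimating the level, scale $\sigma$ and persistence $\phi$ jointly. For log-concave noise, which covers the stochastic volatility and stochastic conditional duration models, we use this scheme when $\sigma\le1$ and centering otherwise. The large-sample rate of the resulting EM algorithm is bounded away from one over the whole parameter space. It is $O\{\sigma^2/(1-|\phi|+\sigma)\}$ for $\sigma\le1$, and so vanishes with $\sigma$ uniformly in $\phi$. No affine scheme improves this order at $\phi=0$ unless the noise is Gaussian. In contrast, the best rate attainable by recentering and rescaling tends to one as $\sigma\to0$ for each fixed $\phi$.

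## 1. Introduction

The local rate of convergence of the EM algorithm is the fraction of missing information (Dempster, Laird and Rubin, 1977), with smaller values indicating faster convergence. Meng and van Dyk (1997) proposed indexing the missing data by working parameters and minimizing this fraction. In hierarchical models, the idea leads to partial noncentering (Papaspiliopoulos, Roberts and Sköld, 2003, 2007).

Tan (2023) solved the minimization problem for the Gaussian AR(1) plus noise model. Her Theorems 1 and 3 give the optimal working parameters when only the location, or only the scale, is unknown. The optimal rate is zero for the location. For the scale, its large-sample value is below $1/2$, and approaches $1/2$ for weak and persistent signals (her Theorem 5). The two optima differ, and the working parameters do not affect the missing information about the persistence. Non-Gaussian models are handled by applying the Gaussian formulas within a normal mixture approximation. Wang, Liu, Shukla and Tan (2026) extend the blockwise analysis to Gaussian regression with time-varying coefficients.

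For non-Gaussian observations, one can standardize the latent variables using a Gaussian approximation of their conditional distribution (Christensen, Roberts and Sköld, 2006; see also Murray and Adams, 2010, and Kleppe, 2019). Sharrock and Akyildiz (2026) describe such transformations by velocity fields, which add Stein control variates to the score. They construct fields by Laplace approximation and by regression, and bound the error of a particle algorithm in terms of the error of the field. To our knowledge, no bound uniform in the parameters is available for the missing information left by an affine scheme in a non-Gaussian state space model. This article provides one.

### 1.1 Model and data augmentation schemes

The observations $y_t$ are drawn independently from $p(y_t|x_t)$ given the stationary process
$$x_{t+1}=\mu+\phi(x_t-\mu)+\sigma\eta_t,\qquad \eta_t\overset{\rm iid}{\sim}{\rm N}(0,1),\quad |\phi|<1 .$$
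Thus $x=(x_1,\dots,x_n)^T\sim{\rm N}(\mu\mathbf 1,\Sigma)$ with precision $P=\Sigma^{-1}=\Lambda/\sigma^2$. Here $n\ge2$, and $\Lambda$ is tridiagonal with diagonal $(1,1+\phi^2,\dots,1+\phi^2,1)$ and off-diagonal entries $-\phi$. The parameter is $\theta=(\mu,\nu,\phi)$, where $\nu=\log\sigma^2$.

An *affine scheme* defines the missing data $\alpha$ at parameter value $\vartheta$ through
$$x=b(\vartheta)+L(\vartheta)\alpha, \tag{1}$$
where $b$ and the invertible matrix $L$ are smooth in $\vartheta$ and may depend on $y$. The centered parametrization (CP) is $x=\alpha$. Tan's family is
$$x=\mu w+\sigma^a\alpha,\qquad a\in\mathbb R,\ w\in\mathbb R^n. \tag{2}$$

### 1.2 Maximum likelihood estimation: summary of results

Theorems 1 and 2 optimize (2) for general observation densities, and contain Tan's Theorems 1 and 3 as special cases. Theorem 3 is the main result. It bounds the rate of an explicit scheme when all three parameters are unknown. Theorem 4 shows that no member of (2) achieves this bound. All proofs are in the Supplement.

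## 2. EM algorithm under affine reparametrization

**Assumption 1.** Each function $x_t\mapsto p(y_t|x_t)$ is positive and bounded. Its logarithm has two continuous derivatives, which grow at most exponentially.

Fix a working point $\theta$. We write ${\rm E}$, ${\rm var}$ and ${\rm cov}$ for moments under $p(x|y,\theta)$, and a subscript $j\in\{\mu,\nu,\phi\}$ on $P$, $\Sigma$ or $\mu$ for a partial derivative. Let
$$z=x-\mu\mathbf 1,\qquad m={\rm E}z,\qquad \xi=z-m,\qquad \Omega={\rm cov}(x).$$
Let $\rho_t=\partial\log p(y_t|x_t)/\partial x_t$, $h_t=-\partial\rho_t/\partial x_t$ and $H={\rm diag}(h_t)$. The gradient and Hessian of $-\log p(x|y,\theta)$ are $g=Pz-\rho$ and $K=P+H$. Finally, set
$$D={\rm E}H,\qquad W=P+D,\qquad V=W^{-1}.$$

The information matrices are $I_{\rm obs}=-\nabla^2_\theta\log p(y|\theta)$, $I_{\rm aug}=-{\rm E}\nabla^2_\theta\log p(y,\alpha|\theta)$ and $I_{\rm mis}=I_{\rm aug}-I_{\rm obs}$. At a stationary point of the likelihood where $I_{\rm obs}$ is positive definite, the rate of the EM algorithm is
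$$r_n=\max_{d\ne0}\frac{d^TI_{\rm mis}d}{d^T(I_{\rm obs}+I_{\rm mis})d}. \tag{3}$$
The rates in this section refer to such a point. As $I_{\rm obs}$ does not depend on the scheme, we minimize $I_{\rm mis}$.

The *velocities* of (1) are the affine fields $u_j(x)=\partial_jb+(\partial_jL)L^{-1}(x-b)$, evaluated at $\vartheta=\theta$. Define the Stein operator $\mathcal Au={\rm div}\,u-u^Tg$. The score of the CP is
$$U_j=\mu_j\mathbf 1^TPz-\tfrac12z^TP_jz+\tfrac12{\rm tr}(\Sigma P_j).$$
The next lemma combines the identity of Louis (1982) with standard integration by parts. The variable $F_j$ in it is the corrected score of Sharrock and Akyildiz (2026).

**Lemma 1.** *Under Assumption 1, $I_{\rm mis}$ is the covariance matrix of the variables $F_j=U_j+\mathcal Au_j$. Let $u=A\xi+\beta$, and let $\Phi$ be a $C^1$ function which, with its gradient, grows at most exponentially. Then*
$${\rm E}\mathcal Au=0,\qquad {\rm cov}(\Phi,\mathcal Au)=-{\rm E}(u^T\nabla\Phi),\qquad {\rm E}(\mathcal Au)^2={\rm E}(u^TKu)+{\rm tr}(A^2). \tag{4}$$
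*Moreover, ${\rm E}\rho=Pm$, $W$ is positive definite, and $\Omega\succeq V$.*

### 2.1 Unknown location

**Theorem 1.** *Suppose Assumption 1 holds and only $\mu$ is unknown. The rate of (2) is minimized at $w^{\rm opt}=VP\mathbf 1$, where it equals*
$$\frac{\mathbf 1^TP(\Omega-V)P\mathbf 1}{\mathbf 1^T(P-PVP)\mathbf 1}.$$

For Gaussian noise, $D=\sigma_\epsilon^{-2}I$ and $\Omega=V$, so the rate is zero. In general, the optimal rate is determined by the gap in the inequality $\Omega\succeq V$.

### 2.2 Unknown scale

**Theorem 2.** *Suppose Assumption 1 holds, $\mu\neq0$ and only $\sigma$ is unknown. Let $\zeta_t={\rm cov}(h_t,x_t)$. The rate of (2) is minimized at*
$$a^{\rm opt}=\frac{2\{{\rm tr}(P\Omega)-\zeta^TVPm\}}{n+{\rm E}(\xi^TK\xi)-\zeta^TV\zeta},\qquad 
\mathbf 1-w^{\rm opt}=\frac1\mu\Big\{\Big(\frac{2VP}{a^{\rm opt}}-I\Big)m-V\zeta\Big\}.$$
*The denominator of $a^{\rm opt}$ is positive. If $a^{\rm opt}=0$, the infimum is approached by using the second formula with $a\to0$.*

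For Gaussian noise, $\zeta=0$ and ${\rm E}(\xi^TK\xi)=n$. Hence $a^{\rm opt}={\rm tr}(PV)/n=1-{\rm tr}(V)/(n\sigma_\epsilon^2)$, and Tan's formulas are recovered.

### 2.3 All parameters unknown

Every member of (2) has $u_\phi=0$. To act on all parameters together, let $\bar x={\rm E}x$ and consider
$$x=\bar x+\Big\{D+\frac{P+P(\vartheta)}2\Big\}^{-1}\Big[W\alpha+Pm-P(\vartheta)\{\bar x-\mu(\vartheta)\mathbf 1\}\Big]. \tag{5}$$
Quantities without the argument $\vartheta$ are held at the working point. This is a variant of Gaussian standardization which uses the averaged curvature $D$ and needs no matrix square root. The matrix being inverted is tridiagonal, so the map and its Jacobian determinant cost $O(n)$ operations. That matrix is positive definite near $\theta$, and for all $\vartheta$ if the observation density is log-concave in $x_t$.

**Proposition 1.** *Suppose Assumption 1 holds.*

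*(a) There is an affine scheme whose $I_{\rm mis}$ is smallest among all affine schemes in the positive semidefinite ordering.*

*(b) Let $q_j=\mu_jP\mathbf 1-\frac12P_j(z+m)$ and $e=\rho-{\rm E}\rho+D\xi$. Scheme (5) has velocities $u_j=Vq_j$, and*
$$F_j=u_j^Te+{\rm constant},\qquad \nabla F_j=(D-H)u_j-\tfrac12P_jVe. \tag{6}$$

We call the scheme in (a) the *optimal affine scheme*. It is obtained by least squares, as in the regression of Sharrock and Akyildiz (2026). For Gaussian noise, $e=0$ and (5) has rate zero, as expected from exact standardization. Otherwise the missing information must be compared with the observed information, which itself degenerates as $\sigma\to0$.

## 3. Non-Gaussian state space models

### 3.1 Stochastic volatility and duration models

**Assumption 2.** $y_t=x_t+\epsilon_t$, where the $\epsilon_t$ are independent of $x$ and iid with density $e^{-\psi}$. The function $\psi:\mathbb R\to\mathbb R$ is convex and $C^3$, and $\psi''+|\psi'''|\le M(1+|\psi'|)$ for some $M$.

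Log squared returns in the stochastic volatility (SV) model have $\psi(\epsilon)=(e^\epsilon-\epsilon)/2$, up to a constant. Log durations in the stochastic conditional duration model have $\psi(\epsilon)=e^\epsilon-\epsilon$. Both satisfy Assumption 2, as do Student $t$ returns and Weibull or gamma durations with known shape. No mixture approximation is involved.

In the first two models, $h_t=\rho_t+1/2$ and $h_t=\rho_t+1$ respectively. Lemma 1 then gives $D_{tt}=(Pm)_t+1/2$ and $D_{tt}=(Pm)_t+1$. Hence (5) is determined by the smoothed means alone.

### 3.2 A uniform bound on the rate

Let $\mathbb E$ denote expectation over $(x,y)$ at the true $\theta$. The *population rate* $R_n$ is (3) with $\mathbb EI_{\rm mis}$ and $\mathbb EI_{\rm obs}$ in place of $I_{\rm mis}$ and $I_{\rm obs}$, the working point being the true $\theta$. Define
$$\Delta=\begin{cases}\sigma^2/(1-|\phi|+\sigma),&\sigma\le1,\\ \sigma^{-2},&\sigma>1.\end{cases}$$

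**Theorem 3.** *Suppose Assumption 2 holds and $(\mu,\sigma,\phi)$ are all unknown. Use (5) if $\sigma\le1$ and the CP otherwise. There is a constant $C$, depending only on $\psi$, such that (a) and (b) hold for every $\theta$.*

*(a) The population rate satisfies*
$$\limsup_{n\to\infty}R_n\le \frac{C\Delta}{1+C\Delta}.$$

*(b) The likelihood has a consistent sequence of local maximizers. Along any such sequence, with the estimate as working point, the actual rate satisfies $r_n\le C\Delta/(1+C\Delta)$ with probability tending to one.*

*Both bounds also hold for the optimal affine scheme. In the other direction:*

*(c) If the noise is not Gaussian, there is $c=c(\psi)>0$ such that every affine scheme has $R_n\ge c\Delta$ for all $n$ when $\phi=0$ and $\sigma\le c$.*

Since $\Delta\le\min(\sigma,\sigma^{-2})\le1$, the large-sample rate is at most $C/(1+C)<1$ throughout the parameter space. It tends to zero as $\sigma\to0$ or $\sigma\to\infty$, uniformly in $\mu$ and $\phi$. The stationary variance $\sigma^2/(1-\phi^2)$ need not be small, or even bounded, so the result includes the near unit root regime typical of financial data.

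### 3.3 Comparison with recentering and rescaling

**Theorem 4.** *Suppose Assumption 2 holds, and use (2) with $\{a,w\}$ depending on the data in any way. The following hold with positive constants depending only on $\psi$.*

*(a) If all parameters are unknown, then $R_n\ge1-C\{\sigma/(1-|\phi|)\}^4$. Suppose instead that the three parameters are updated in turn, each under its own $\{a,w\}$. Then the rate at a consistent local maximizer is at least $1-C\{\sigma/(1-|\phi|)\}^{4/3}$ with probability tending to one.*

*(b) If $\sigma+1-|\phi|\le c_0$, then $\liminf_nR_n\ge c$, even if only $\sigma$ is unknown.*

*(c) In the one-parameter settings of Theorems 1 and 2, the optimal working parameters give $\limsup_nR_n\le1-c$ for every $\theta$.*

Parts (b) and (c) are non-Gaussian counterparts of Tan's Theorem 5. Parts (a) and (b) together show that, for small $\sigma$, the joint rate of (2) is bounded away from zero uniformly in $\phi$. The rate of (5) is $O(\sigma)$ in the same region. For fixed $\phi$, the two rates tend to one and zero respectively as $\sigma\to0$.

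## 4. Conclusion

Optimal recentering and rescaling can be carried out exactly for non-Gaussian observations. For log-concave noise it is uniformly effective when the location or the scale is the only unknown. For joint estimation it is not, but (5) combined with the CP is.

Our results concern the local rate with an exact E-step. We have not analyzed Monte Carlo error or the mixing time of the associated Gibbs sampler. The constant in Theorem 3 has not been evaluated numerically, and the order $\Delta$ is shown to be sharp only for $\phi=0$ and small $\sigma$.

---

# Supplement

## S1. Optimal working parameters

*Proof of Lemma 1.* The posterior density is bounded by a multiple of a Gaussian density. With Assumption 1, this justifies differentiation under the integral and integration by parts.

Differentiating $\log p(y,b+L\alpha|\vartheta)+\log|\det L|$ gives the score $U_j-u_j^Tg+{\rm div}\,u_j=F_j$. Differentiating $p(y|\vartheta)=\int p(y,\alpha|\vartheta)\,d\alpha$ twice gives $I_{\rm obs}=I_{\rm aug}-{\rm cov}(F)$.

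Integration by parts gives ${\rm E}(\Phi\mathcal Au)=-{\rm E}(u^T\nabla\Phi)$, which yields the first two identities in (4). Since $\nabla\mathcal Au=-Ku-A^Tg$ and ${\rm E}\{(Au)^Tg\}={\rm tr}(A^2)$, taking $\Phi=\mathcal Au$ yields the third.

In the same way, ${\rm E}g=0$, ${\rm E}(gg^T)=W$ and ${\rm E}(\xi g^T)=I$. A probability density cannot be invariant in a nonzero direction, so $W$ is positive definite. Finally, ${\rm cov}(\xi-Vg)=\Omega-V$. ∎

*Proof of Theorem 1.* Here $u_\mu=w$ and $\nabla U_\mu=P\mathbf 1$. By (4),
$$I_{\rm mis}=\mathbf 1^TP\Omega P\mathbf 1-2w^TP\mathbf 1+w^TWw .$$
The minimum is $\mathbf 1^TP(\Omega-V)P\mathbf 1$, attained at $w=VP\mathbf 1$. Applying Lemma 1 to the CP gives $I_{\rm obs}=\mathbf 1^T(P-P\Omega P)\mathbf 1$, and the rate follows. ∎

*Proof of Theorem 2.* Here $\nabla U_\nu=Pz$ and $u_\nu=a\xi/2+\beta$, where $\beta=a\{m+\mu(\mathbf 1-w)\}/2$. For $a\ne0$, $\beta$ ranges over $\mathbb R^n$. By (4),
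$$I_{\rm mis}={\rm var}(U_\nu)-a\,{\rm tr}(P\Omega)-2\beta^TPm+\tfrac{a^2}4\{n+{\rm E}(\xi^TK\xi)\}+a\beta^T\zeta+\beta^TW\beta .$$
The minimizing $\beta$ is $V(Pm-a\zeta/2)$. Up to a constant, this leaves
$$-a\{{\rm tr}(P\Omega)-\zeta^TVPm\}+\tfrac{a^2}4\{n+{\rm E}(\xi^TK\xi)-\zeta^TV\zeta\}.$$
The last expression in braces equals ${\rm E}\{\mathcal A(\xi-V\zeta)\}^2$. It is positive because the continuous function $\mathcal A(\xi-V\zeta)$ equals $n$ at $\xi=V\zeta$. Minimizing over $a$ and solving for $w$ completes the proof. ∎

*Proof of Proposition 1.* (a) Any affine fields $A_jx+b_j$ are the velocities of the scheme
$$x=\exp\Big\{\sum_j(\vartheta_j-\theta_j)A_j\Big\}\alpha+\sum_j(\vartheta_j-\theta_j)b_j .$$
Choose them so that $-\mathcal Au_j$ is the orthogonal projection of $U_j$ on the finite-dimensional space $\mathcal U=\{\mathcal Au:u\text{ affine}\}$. The resulting $F_j$ are orthogonal to $\mathcal U$. Any other scheme adds elements of $\mathcal U$ to them, and hence adds a Gram matrix to $I_{\rm mis}$.

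(b) At $\vartheta=\theta$, (5) gives $\alpha=\xi$. Differentiation gives $u_j=V(-P_j\xi/2-P_jm+\mu_jP\mathbf 1)=Vq_j$. Now $U_j=q_j^T\xi+{\rm constant}$, and $g=W\xi-e$ because ${\rm E}\rho=Pm$. Thus $u_j^Tg=q_j^T\xi-u_j^Te$, which proves the first identity in (6). The second follows because the Jacobian of $e$ is $D-H$. ∎

## S2. Posterior estimates

Assumption 2 is in force from now on. Write $\|\cdot\|_p$ for the $L^p$ norm under $\mathbb E$, with $p<\infty$, and ${\rm Var}$ for the variance under $\mathbb E$. Note that ${\rm E}$ is a contraction in this norm.

In Sections S2 to S5, $c$, $C$ and the constants in $\lesssim$ depend only on $\psi$ and $p$. Lemmas S2 to S4 and their consequences assume $\sigma\le1$ and $n\ge n_0(\theta)$. Put
$$\kappa=1-|\phi|,\qquad \ell=1/(\kappa+\sigma),\qquad\delta=\sigma^2\ell,\qquad B=\delta\ell .$$
For $\sigma\le1$ we have $\delta=\Delta$, $\ell\ge1/2$, $\kappa\ell\le1$ and $B\le1$.

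Conjugation by ${\rm diag}\{(-1)^t\}$ changes the sign of $\phi$ in $P$ and in the law of $z$, and leaves $H$ and $D$ unchanged. We therefore take $\phi\ge0$ in the estimates below, except in those concerning $\mu$. Let $\mathcal L$ be the Laplacian of the path on $n$ sites, and let $J={\rm diag}(1,0,\dots,0,1)$. Then
$$\Lambda=\phi\mathcal L+\kappa^2I+\phi\kappa J,\qquad \phi P_\phi=P-\sigma^{-2}\{(1-\phi^2)I+\phi^2J\}. \tag{S1}$$

**Lemma S1.** *Assumption 1 holds. Under $\mathbb E$, the pairs $(\rho_t,h_t)$ are iid, independent of $x$, and have moments of all orders. Also $h_t\ge0$, $\mathbb E\rho_t=0$ and $\mathbb Eh_t=\mathbb E\rho_t^2>0$.*

*Proof.* We have $\rho_t=\psi'(\epsilon_t)$ and $h_t=\psi''(\epsilon_t)$. Gronwall's inequality shows that $\psi'$, and hence $\psi''$ and $\psi'''$, grow at most exponentially. The convex function $\psi$ has a minimizer $\epsilon_0$ and grows at least linearly. Integrating $\psi''\le M(1+|\psi'|)$ gives
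$$|\psi'(\epsilon)|\le M\{|\epsilon-\epsilon_0|+\psi(\epsilon)-\psi(\epsilon_0)\},$$
which has all moments under $e^{-\psi}$. The two identities follow by integration by parts. ∎

The $h_t$ need not be bounded away from zero, and $\mathbb E(1/h_t)=\infty$ in the SV model. The next lemma uses averages over blocks to overcome this.

**Lemma S2.** $\|(K^{-1})_{st}\|_p+\|V_{st}\|_p\lesssim\delta e^{-c|s-t|/\ell}$. *In particular, the sum of these norms over $s$ is $\lesssim B$.*

*Proof.* Write $P=P_0-N$, where $P_0$ is the diagonal part. For diagonal $Y\succeq0$,
$$(P+Y)^{-1}=\sum_{i\ge0}\{(P_0+Y)^{-1}N\}^i(P_0+Y)^{-1}. \tag{S2}$$
The series converges because the row sums of $P_0^{-1}N$ are at most $2\phi/(1+\phi^2)<1$. Each entry is a nonnegative combination of products of the log-convex functions $1/(P_{ii}+Y_{ii})$. It is therefore nonnegative, decreasing and convex in $Y$. Jensen's inequality gives $0\le V_{st}\le{\rm E}(K^{-1})_{st}$, so it suffices to treat $K^{-1}$.

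Monotonicity gives $(K^{-1})_{st}\le\Sigma_{st}\le(\sigma^2/\kappa)e^{-\kappa|s-t|}$. This proves the lemma when $\kappa\ge\sigma/2$.

Suppose $\kappa<\sigma/2$. Then $\phi>1/2$, $\delta\asymp\sigma$ and $k=\lceil1/\sigma\rceil\asymp\ell$. Let $v$ be column $s$ of $K^{-1}$, and let $h_i^+=h_i+(P\mathbf 1)_i\ge h_i$. Sum the equations defining $v$ over all rows, and then over the rows after $t$. By (S1),
$$\sum_ih_i^+v_i=1,\qquad v_t-v_{t+1}=\frac{\sigma^2}\phi\sum_{i>t}h_i^+v_i\in[0,2\sigma^2]\quad(s\le t<n). \tag{S3}$$
The symmetric statement holds to the left of $s$.

*Diagonal entry.* For an integer $R<n$, choose a set $T$ of $R$ sites within distance $R$ of $s$. On $T$ we have $v_i\ge v_s-2\sigma^2R$. Hence (S3) gives
$$v_s\le2\sigma^2R+\Big(\sum_{i\in T}h_i\Big)^{-1}.$$
Define $c>0$ by $\mathbb Ee^{-h_1}=e^{-2c}$. Markov's inequality gives $\mathbb P(\sum_Th_i\le cR)\le e^{-cR}$. Taking $R=ik$, we obtain $\mathbb P(v_s>C\sigma i)\le e^{-ci}$ for positive integers $i<n/k$. For larger $i$ this probability is zero once $n\ge n_0(\theta)$, since $v_s\le\Sigma_{ss}$. Thus $\|v_s\|_{2p}\lesssim\sigma$.

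*Decay.* Let $s\le t\le n-2k$, and let $\hat h$ be the average of $h_i$ over $t+k<i\le t+2k$. By (S3), each of the $k$ decrements following site $t$ is at least $\sigma^2k\hat hv_{t+2k}$. As $\sigma k\ge1$, it follows that $v_t\ge(1+\hat h)v_{t+2k}$.

Iterating, $v_t$ is at most $v_s$ times a product of $\lfloor|t-s|/(2k)\rfloor$ independent copies of $(1+\hat h)^{-1}$. By convexity, $\mathbb E(1+\hat h)^{-2p}\le\mathbb E(1+h_1)^{-2p}<1$. The Cauchy–Schwarz inequality completes the proof. ∎

The inequality of Brascamp and Lieb (1976) states that ${\rm var}(\Phi)\le{\rm E}(\nabla\Phi^TK^{-1}\nabla\Phi)$. For any random vector $X$, Hölder's inequality and Lemma S2 give
$$\mathbb E(X^TK^{-1}X)\le\sum_{s,t}\|(K^{-1})_{st}\|_3\|X_s\|_3\|X_t\|_3\lesssim B\sum_t\|X_t\|_3^2. \tag{S4}$$

**Lemma S3.** $\|\xi_t\|_p+\|h_t-D_{tt}\|_p\lesssim\sqrt\delta$ *and* $\|e_t\|_p\lesssim\delta$.

*Proof.* Marginals of log-concave densities are log-concave, and their $p$th central absolute moments are at most $C_p$ times the $p$th power of the standard deviation (Borell, 1974). The Brascamp–Lieb inequality gives $\Omega_{tt}\le{\rm E}(K^{-1})_{tt}$. Hence $\|\xi_t\|_p\lesssim\sqrt\delta$ by Lemma S2.

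Let $x^*$ be a conditionally independent copy of $x$ given $y$. Since $\psi'$ is monotone, $|\psi'''|$ is at most $G=M(1+|\rho_t|+|\rho_t^*|)$ between $y_t-x_t$ and $y_t-x_t^*$. Therefore
$$|h_t-h_t^*|\le G|x_t-x_t^*|,\qquad|\rho_t-\rho_t^*+h_t(x_t-x_t^*)|\le\tfrac12G|x_t-x_t^*|^2 .$$
Averaging over $x^*$ and using Hölder's inequality gives $\|h_t-D_{tt}\|_p\lesssim\sqrt\delta$ and $\|\rho_t-{\rm E}\rho_t+h_t\xi_t\|_p\lesssim\delta$. Adding $(D_{tt}-h_t)\xi_t$ to the last variable gives $e_t$. ∎

Define $\tau_\nu=\sqrt\delta$ and $\tau_\phi=\sqrt{\delta\ell/\kappa}$. Let $\tau_\mu=\kappa\ell$ if $\phi\ge0$, and $\tau_\mu=1$ if $\phi<0$.

**Lemma S4.** *For scheme (5), $\mathbb EI_{\rm mis}\preceq CnB\delta\,{\rm diag}(\tau_\mu^2,\tau_\nu^2,\tau_\phi^2)$.*

*Proof.* We show that
$$\|(u_j)_t\|_p\lesssim\tau_j\quad(1\le t\le n),\qquad\|(P_jVe)_t\|_p\lesssim\sqrt\delta\,\tau_j\quad(1<t<n). \tag{S5}$$
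At $t=1,n$, the second norm is bounded independently of $n$. Then (6), (S4) and Lemma S3 give $\mathbb E\,{\rm var}(F_j)\lesssim nB\delta\tau_j^2$ for large $n$. This suffices, since a $3\times3$ covariance matrix is at most three times its diagonal. All products below are bounded by Hölder's inequality, so no independence is needed.

*Location.* Here $P_\mu=0$ and $u_\mu=VP\mathbf 1=\mathbf 1-VD\mathbf 1$. The entries have norm $\lesssim1$ for either sign of $\phi$. For $\phi\ge0$, (S1) and Lemma S2 give
$$\|(VP\mathbf 1)_t\|_p\lesssim(\kappa^2B+\kappa\delta)/\sigma^2=\kappa^2\ell^2+\kappa\ell\lesssim\kappa\ell .$$

*Scale.* Let $\tilde z=z+m$. The AR(1) covariances give $\|\tilde z_t\|_p\lesssim\sigma/\sqrt\kappa$ and $\|\tilde z_t-\tilde z_s\|_p\lesssim\sigma|t-s|^{1/2}$. Since $VP=I-VD$,
$$2(u_\nu)_t=(VP\tilde z)_t=(VP\mathbf 1)_t\tilde z_t+\sum_sV_{ts}D_{ss}(\tilde z_t-\tilde z_s).$$
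Its norm is
$$\lesssim\sigma\ell\sqrt\kappa+\delta\sigma\ell^{3/2}=\sqrt\delta\,(\sqrt{\kappa\ell}+B)\lesssim\sqrt\delta .$$
Also $-P_\nu Ve=e-DVe$, whose entries have norm $\lesssim\delta$.

*Persistence.* If $\phi<1/2$, then $\kappa\asymp\ell\asymp1$, $\delta\asymp B\asymp\sigma^2$ and $\tau_\phi\asymp\sigma$. The tridiagonal matrix $P_\phi$ has entries $O(\sigma^{-2})$, so (S5) follows directly from Lemmas S2 and S3.

If $\phi\ge1/2$, use the second identity in (S1) and the bounds for the scale. These give
$$\|(u_\phi)_t\|_p\lesssim\sqrt\delta+\frac{\kappa B+\delta}{\sigma^2}\cdot\frac\sigma{\sqrt\kappa}=\sqrt\delta+(\kappa\ell+1)\tau_\phi\lesssim\tau_\phi .$$
For $1<t<n$, they also give
$$\|(P_\phi Ve)_t\|_p\lesssim\delta+\kappa B\delta/\sigma^2=\delta(1+\kappa\ell^2)\lesssim\delta\sqrt{\ell/\kappa}=\sqrt\delta\,\tau_\phi.\qquad∎$$

## S3. Observed information matrix

For a direction $d=(d_\mu,d_\nu,d_\phi)$, a dot denotes the directional derivative, and $U=\sum_jd_jU_j$. We write ${\rm tr}(X)^2$ for the trace of $X^2$. Lemma 1 for the CP gives $d^T\mathbb EI_{\rm obs}d={\rm Var}({\rm E}U)$, while
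$${\rm Var}(U)=d_\mu^2\mathbf 1^TP\mathbf 1+\tfrac12{\rm tr}(P\dot\Sigma)^2 .$$
Let $v_\epsilon={\rm Var}(\epsilon_t)$, $S=\Sigma+v_\epsilon I$ and
$$\mathcal G(d)=d_\mu^2\mathbf 1^TS^{-1}\mathbf 1+\tfrac12{\rm tr}(S^{-1}\dot\Sigma)^2 .$$

**Lemma S5.** *For every $\theta$, $d^T\mathbb EI_{\rm obs}d\ge c\,\mathcal G(d)$, and $\mathcal G/n$ converges to a positive definite form. If $\sigma\le1$, then $\mathbb EI_{\rm obs}\succeq cnB\,{\rm diag}(\tau_\mu^2,\tau_\nu^2,\tau_\phi^2)$ for large $n$.*

*Proof.* Let $\tilde y=y-\mathbb Ey$, $Q=S^{-1}\dot\Sigma S^{-1}/2$ and $T=d_\mu\mathbf 1^TS^{-1}\tilde y+\tilde y^TQ\tilde y$. Regard $T$ as a fixed statistic. The derivative of its mean in direction $d$ is $\mathcal G(d)$, which is thus its covariance with ${\rm E}U$.

If $k_4$ is the fourth cumulant of the noise, then
$${\rm Var}(\tilde y^TQ\tilde y)=2{\rm tr}(QS)^2+k_4\sum_tQ_{tt}^2\le(2+|k_4|/v_\epsilon^2)\,{\rm tr}(QS)^2 .$$
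Hence ${\rm Var}(T)\le C\mathcal G(d)$. The first claim follows from the Cauchy–Schwarz inequality.

Let $f(\omega)=\sigma^2/(1-2\phi\cos\omega+\phi^2)$ and $\chi=\partial_\phi\log f$. The Toeplitz matrices $S$ and $\dot\Sigma$ have absolutely summable coefficients, and the symbol $f+v_\epsilon$ of $S$ is positive. The standard limits for products and inverses of such matrices (Gray, 2006) give
$$\frac{\mathcal G(d)}n\to\frac{d_\mu^2}{f(0)+v_\epsilon}+\frac1{2\pi}\int_0^\pi\Big(\frac f{f+v_\epsilon}\Big)^2(d_\nu+d_\phi\chi)^2d\omega .$$
This form is positive definite because $\chi$ is not constant.

Now let $\sigma\le1$. Since $f(0)=\sigma^2/(1-\phi)^2$, the first term is at least $cd_\mu^2\tau_\mu^2\ge cBd_\mu^2\tau_\mu^2$. In the integral we may take $\phi\ge0$, by substituting $\pi-\omega$. On $[0,1/\ell]$ we have $f/(f+v_\epsilon)\ge cB$. It remains to bound $Z=\int_0^{1/\ell}(d_\nu+d_\phi\chi)^2d\omega$ from below.

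On $[0,\kappa]$,
$$\frac{d\chi}{d\cos\omega}=\frac{2(1-\phi^2)}{(1-2\phi\cos\omega+\phi^2)^2}\ge\frac1{2\kappa^3}.$$
Hence $\chi(\omega)-\chi(\omega+2\kappa/3)\ge c/\kappa$ for $0\le\omega\le\kappa/3$. Pairing these two frequencies gives $Z\ge cd_\phi^2/\kappa$.

Also $\chi=2\sum_{i\ge1}\phi^{i-1}\cos(i\omega)$, so $\int_0^\pi\chi^2\le2\pi/\kappa$. Therefore $d_\nu^2/\ell\le2Z+4\pi d_\phi^2/\kappa\le CZ$. The claim follows because $B^2/\ell=B\tau_\nu^2$ and $B^2/\kappa=B\tau_\phi^2$. ∎

The next bound is a second-order version of the conditioning argument of Blachman (1965).

**Lemma S6.** *If $d_\mu=0$ and $Q$ is symmetric and nonrandom, then*
$$d^T\mathbb EI_{\rm obs}d\le\tfrac12{\rm tr}\{P(\dot\Sigma-Q)\}^2+C\,{\rm tr}(Q^2).$$

*Proof.* Let $u=Q(Pz+\rho)/2$. Integration by parts gives ${\rm E}\mathcal Au=0$, so ${\rm Var}({\rm E}U)\le{\rm Var}(U+\mathcal Au)$. Direct calculation gives
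$$2(U+\mathcal Au)=\big[z^TP(\dot\Sigma-Q)Pz-{\rm tr}\{P(\dot\Sigma-Q)\}\big]+\big[\rho^TQ\rho-{\rm tr}(QH)\big].$$
The two brackets are independent. The first has variance $2{\rm tr}\{P(\dot\Sigma-Q)\}^2$. By Lemma S1, the second is a combination of the centered, uncorrelated variables $\rho_t^2-h_t$ and $\rho_s\rho_t$ for $s<t$. Its variance is therefore at most $C\,{\rm tr}(Q^2)$. ∎

## S4. Population rates of affine schemes

*Proof of Theorem 3(a).* It suffices to show that, for large $n$,
$$\mathbb EI_{\rm mis}\preceq C\Delta\,\mathbb EI_{\rm obs}. \tag{S6}$$
For $\sigma\le1$, this follows from Lemmas S4 and S5.

For $\sigma\ge1$, consider the CP and let $\tilde\epsilon=\epsilon-\mathbb E\epsilon$. Regard $U$ as a function of $z$. Since $z+\tilde\epsilon$ is a function of $y$,
$$\begin{aligned}\mathbb E\,{\rm var}(U)&\le{\rm Var}\{U(z)-U(z+\tilde\epsilon)\}\\&={\rm Var}\big(-d_\mu\mathbf 1^TP\tilde\epsilon+z^T\dot P\tilde\epsilon+\tfrac12\tilde\epsilon^T\dot P\tilde\epsilon\big)\\&\lesssim d_\mu^2\mathbf 1^TP^2\mathbf 1+{\rm tr}(\dot P\Sigma\dot P)+{\rm tr}(\dot P^2).\end{aligned}$$
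As $P\preceq4\sigma^{-2}I$, this is $\lesssim\sigma^{-2}{\rm Var}(U)$. Also $S\preceq(1+4v_\epsilon)\Sigma$, so ${\rm Var}(U)\lesssim\mathcal G(d)$. Lemma S5 now gives (S6).

The bound passes to the optimal affine scheme by Proposition 1(a). ∎

*Proof of Theorem 3(c).* For $\phi=0$ the posterior is a product measure. The space $\mathcal U$ is spanned by $g_t$, $\xi_tg_t-1$ and $\xi_sg_t$ for $s\ne t$. The last variables are orthogonal to every function of a single coordinate. Hence the smallest possible ${\rm var}(F_\nu)$ is $\sum_tb_\sigma(y_t-\mu)$, where $b_\sigma(y_t-\mu)$ is the squared posterior distance from $z_t^2/(2\sigma^2)$ to the span of $\{1,g_t,z_tg_t\}$.

Fix $Y=y_t-\mu$, put $X=z_t/\sigma$, and let $\sigma\to0$. The posterior density of $X$ converges to the standard normal density and is dominated by a multiple of it. We have $\sigma g_t=X-\sigma\psi'(Y-\sigma X)$. Taylor's theorem and dominated convergence give, in posterior $L^2$,
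$$\sigma g_t=p_1(X)+o(\sigma^3),\qquad z_tg_t=p_2(X)-\tfrac12\sigma^3\psi'''(Y)X^3+o(\sigma^3).$$
Here $p_1$ and $p_2$ are polynomials of degree at most two, tending to $X$ and $X^2$.

The Gram matrix of $\{1,\sigma g_t,z_tg_t\}$ thus has a nonsingular limit, and the least squares coefficient of $z_tg_t$ tends to $1/2$. The squared distance from $X^3$ to the quadratic polynomials tends to 6. Hence
$$\liminf_{\sigma\to0}\sigma^{-6}b_\sigma(Y)\ge\tfrac38\psi'''(Y)^2 .$$

The density of $Y$ converges pointwise to $e^{-\psi}$, and $\psi'''\not\equiv0$ for non-Gaussian noise. By Fatou's lemma, $\mathbb E\,{\rm var}(F_\nu)\ge cn\sigma^6$ for small $\sigma$. Lemma S6 with $Q=\Sigma$ gives $\mathbb E(I_{\rm obs})_{\nu\nu}\le Cn\sigma^4$. Thus $R_n\ge c\sigma^2\ge c\Delta$. ∎

## S5. Rates under recentering and rescaling

*Proof of Theorem 4(a).* Since $u_\phi=0$, we have $\mathbb E(I_{\rm aug})_{\phi\phi}={\rm tr}(P\Sigma_\phi)^2/2$. By (S1), $\Sigma\preceq(\sigma/\kappa)^2I$. Lemma S6 with $Q=\Sigma_\phi$ therefore gives
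$$\mathbb E(I_{\rm obs})_{\phi\phi}\le C\,{\rm tr}(\Sigma_\phi^2)\le C(\sigma/\kappa)^4\,\mathbb E(I_{\rm aug})_{\phi\phi}.$$
This proves the first claim. By Lemma S7 below, the same inequality without expectations holds at a consistent estimate with probability tending to one, after enlarging $C$.

For the alternating algorithm, linearize the three conditional maximization equations at the estimate. If $d$ is the initial error and $d^+$ the error after one cycle, they read $T(d^+-d)=-I_{\rm obs}d$. The matrix $T$ is triangular in the order of updating, whether or not E-steps are inserted between updates. Its diagonal entry $T_{jj}\ge(I_{\rm obs})_{jj}$ is the augmented information for $\theta_j$ in the scheme used for that update.

By Hadamard's inequality,
$$\det(T^{-1}I_{\rm obs})\le(I_{\rm obs})_{\phi\phi}/T_{\phi\phi}\le C(\sigma/\kappa)^4 .$$
Hence the iteration matrix $I-T^{-1}I_{\rm obs}$ has an eigenvalue within $C(\sigma/\kappa)^{4/3}$ of one. ∎

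*Proof of Theorem 4(c).* For $\sigma>1$, compare with the CP and use (S6). Let $\sigma\le1$. For the location, $w^{\rm opt}$ is the velocity $u_\mu$ of (5), so (S6) applies again.

For the scale, the field $u_0=\xi/2+VPm$ is available in (2) with $a=1$. Using $g=W\xi-e$, its score is
$$F_0=-\tfrac12\xi^TD\xi+u_0^Te+{\rm constant}.$$
Thus $\nabla F_0=-D\xi+X$, where $X=e/2+(D-H)u_0$. The argument for the scale in Lemma S4 applies equally to $VPm$. It gives $\|(u_0)_t\|_p\lesssim\sqrt\delta$, and so $\|X_t\|_p\lesssim\delta$. By (S4) and Lemma S5,
$$\mathbb E\,{\rm var}(F_0)\lesssim nB\delta\lesssim\mathbb E(I_{\rm obs})_{\nu\nu}.\qquad∎$$

*Proof of Theorem 4(b).* The hypothesis says that $1/\ell\le c_0$, which implies $\delta\le c_0$.

First take $Q=(P+I)^{-1}$ in Lemma S6, for which $P(\Sigma-Q)=Q$. Lemma S2 for standard Gaussian noise gives ${\rm tr}(Q^2)\lesssim n\delta^2\ell$. Hence $\mathbb E(I_{\rm obs})_{\nu\nu}\lesssim nB\delta$. It suffices to show that every member of (2) has $\mathbb E\,{\rm var}(F_\nu)\ge cnB\delta$.

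*Reduction to $F_0$.* With $F_0$ and $X$ as above, $F_\nu=F_0+\mathcal Au$ for some $u=a'\xi+\beta$. By (4) and the Cauchy–Schwarz inequality,
$${\rm cov}(F_0,\mathcal Au)^2\le{\rm E}(\mathcal Au)^2\Big\{\frac1n\Big(\sum_tD_{tt}\Omega_{tt}\Big)^2+{\rm E}(X^TK^{-1}X)\Big\}.$$
Thus ${\rm var}(F_\nu)$ is at least ${\rm var}(F_0)$ minus the expression in braces. By Lemma S3 and (S4),
$$\mathbb E\,{\rm var}(F_\nu)\ge\mathbb E\,{\rm var}(F_0)-Cn\delta^2=\mathbb E\,{\rm var}(F_0)-CnB\delta/\ell. \tag{S7}$$

*A test field.* Let $v=VD\xi$, so that $\|v_t\|_p\lesssim B\sqrt\delta$. Since $v^TPv\le v^TWv=v^TD\xi$, (4) and Lemma S2 give
$$\mathbb E(\mathcal Av)^2\le\mathbb E\{v^TD\xi+v^THv+{\rm tr}(VD)^2\}\lesssim nB\delta .$$
Since $\Omega\succeq V$,
$$\mathbb E\,{\rm cov}(F_0,\mathcal Av)=\mathbb E\{{\rm tr}(DVD\Omega)-v^TX\}\ge\mathbb E\,{\rm tr}(DV)^2-CnB\delta^{3/2}.$$

To bound the trace, let $k=\lceil\ell\rceil$ and take vectors $b_i$ with entries $(1-|t-t_i|/k)_+$. At least $cn/\ell$ of these fit in the interior with disjoint, nonadjacent supports. They are orthogonal with respect to $W$, so
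$${\rm tr}(DV)^2\ge\sum_i(b_i^TDb_i/b_i^TWb_i)^2 .$$
We have $\mathbb E(b_i^TDb_i)\ge c\ell$. By (S1), $\|b_i^TWb_i\|_2\lesssim\ell+1/(\sigma^2\ell)\lesssim\ell/B$. By the Cauchy–Schwarz inequality, each squared ratio has mean at least $cB^2$. Hence $\mathbb E\,{\rm tr}(DV)^2\ge cnB^2/\ell=cnB\delta$.

For small $c_0$, we conclude that
$$\mathbb E\,{\rm var}(F_0)\ge\{\mathbb E\,{\rm cov}(F_0,\mathcal Av)\}^2/\mathbb E(\mathcal Av)^2\ge cnB\delta .$$
Reducing $c_0$ if necessary, (S7) completes the proof. ∎

## S6. Rate at the maximum likelihood estimate

Let $\theta_0$ be the true parameter and $\Theta_0$ a closed ball around it. In this section constants may depend on $\Theta_0$. We write ${\rm E}_\theta$ for the posterior expectation at $\theta$, while $\mathbb E$ still refers to $\theta_0$.

**Lemma S7.** *Let $Z_n(\theta)$ be an entry of $I_{\rm obs}/n$, or of $I_{\rm mis}/n$ for the CP or (5), at working point $\theta$. Then*
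$$\lim_{\eta\to0}\limsup_{n\to\infty}\mathbb E\sup_{|\theta-\theta_0|\le\eta}|Z_n(\theta)-\mathbb EZ_n(\theta_0)|=0. \tag{S8}$$

*Proof. Step 1: covariance decay.* We use Theorem 2.3 of Menz (2014). Consider a density with convex potential whose one-site conditionals have spectral gaps at least $A_{tt}$. Suppose the mixed second derivatives of the potential are bounded in absolute value by $-A_{st}$, where $A$ is symmetric and positive definite. The theorem states that
$$|{\rm cov}(\Phi,\Psi)|\le\sum_{s,t}(A^{-1})_{st}\{{\rm E}(\partial_s\Phi)^2\,{\rm E}(\partial_t\Psi)^2\}^{1/2}. \tag{S9}$$
Since $h_t\ge0$, this applies to our posterior with $A$ equal to $P$ evaluated at $|\phi|$. Then $(A^{-1})_{st}\le C\lambda^{|s-t|}$ for some $\lambda\in(0,1)$, uniformly in $n$, $y$ and $\theta\in\Theta_0$.

*Step 2: moment bounds.* Put $N_t(\theta)=1+\sum_i\lambda^{|t-i|/2}|{\rm E}_\theta x_i|$. Log-concavity and $\Omega\preceq\Sigma$ give ${\rm E}_\theta|x_t|^p\le CN_t^p$. For integer $p$, integration by parts gives
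$${\rm E}_\theta\rho_t^{2p}={\rm E}_\theta\{\rho_t^{2p-1}(Pz)_t\}+(2p-1){\rm E}_\theta(\rho_t^{2p-2}h_t).$$
By Assumption 2 and Young's inequality, ${\rm E}_\theta\rho_t^{2p}\le CN_t^{2p}$. The same bound follows for $h_t$ and $\psi'''(y_t-x_t)$.

Next, $\partial_j{\rm E}_\theta\Phi={\rm cov}_\theta(\Phi,U_j)$. By (S9),
$$|\nabla_\theta{\rm E}_\theta x_i|\le C\sum_s\lambda^{|i-s|}(1+|{\rm E}_\theta x_s|).$$
So the derivative of $N_t$ along any unit-speed segment is at most $CN_t$ almost everywhere. Gronwall's inequality gives $\sup_{\Theta_0}N_t\le CN_t(\theta_0)$. The right side is bounded in every $L^p$, uniformly in $n$ and $t$.

Call ${\rm E}_\theta\Phi_t$ a *local moment* if $\Phi_t$ is a fixed monomial in $(x_i,\rho_i,h_i)$ for $i$ in a fixed window around $t$. By the preceding bounds and (S9), the suprema over $\Theta_0$ of a local moment and of its $\theta$-gradient are bounded in every $L^p$, uniformly in $n$ and $t$.

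*Step 3: local averages.* Consider the average over $t$ of a fixed polynomial in local moments at $t$ and in the bounded variables $(P_{ii}+{\rm E}_\theta h_i)^{-1}$ for $i$ near $t$. The coefficients may be smooth functions of $\theta$, and a bounded number of boundary terms may differ. We claim that such an average satisfies (S8).

By Step 2, its Lipschitz constant on $\Theta_0$ is bounded in $L^1$. It therefore suffices to prove convergence in $L^1$ to a constant at $\theta_0$. Extend the model to $t\in\mathbb Z$. By martingale convergence,
$${\rm E}_{\theta_0}\Phi_t-\mathbb E(\Phi_t\,|\,y_i,\ i\in\mathbb Z)\to0$$
in every $L^p$ as $\min(t,n-t)\to\infty$. The two-sided conditional expectations are jointly stationary and ergodic. The ergodic theorem proves the claim.

*Step 4: truncation.* Property (S8) is preserved under approximation in $\mathbb E\sup_{\Theta_0}|\cdot|$ that is uniform in $n$.

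For the CP, the entries of $I_{\rm aug}/n$ are local averages. Each $U_j$ is a sum of nearest-neighbor terms. By (S9), discarding from $I_{\rm mis}/n$ the covariances of terms more than $k$ apart causes an error $O(\lambda^k)$, and leaves a local average. This proves (S8) for the CP, and hence for $I_{\rm obs}/n$.

For (5), identity (6) gives
$$(I_{\rm mis})_{ij}=\sum_{s,t,s',t'}V_{st}V_{s't'}\,{\rm cov}_\theta\{(q_i)_se_t,\,(q_j)_{s'}e_{t'}\}.$$
By (S2), $|V_{st}|\le C\lambda^{|s-t|}$. With (S9) and Step 2, a term whose four indices have diameter $k'$ is $O(\lambda^{k'})$ in the above norm. After division by $n$, the terms of diameter greater than $k$ contribute $O(\sum_{k'>k}k'^2\lambda^{k'})$.

In the remaining terms, replace $V$ by a partial sum of (S2). That series converges geometrically, uniformly in $n$, $y$ and $\theta\in\Theta_0$. What remains is a local average, so (S8) holds. ∎

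*Proof of Theorem 3(b).* The score at $\theta_0$ has mean zero and variance $O(n)$, since ${\rm Var}({\rm E}U_j)\le{\rm Var}(U_j)$. By Lemmas S5 and S7, with probability tending to one, $I_{\rm obs}\succeq c(\theta_0)nI$ throughout the ball of radius $n^{-1/4}$ around $\theta_0$. Taylor's theorem then shows that, with probability tending to one, the log-likelihood is smaller on the boundary of this ball than at its center. Hence a consistent local maximizer exists.

For any consistent $\hat\theta_n$, Lemma S7 gives
$$I_{\rm obs}(\hat\theta_n)=\mathbb EI_{\rm obs}(\theta_0)+o_p(n),\qquad I_{\rm mis}(\hat\theta_n)=\mathbb EI_{\rm mis}(\theta_0)+o_p(n).$$
By (S6) and Lemma S5, $I_{\rm mis}(\hat\theta_n)\preceq2C\Delta\,I_{\rm obs}(\hat\theta_n)$ with probability tending to one. Here $C=C(\psi)$ is the constant in (S6). Substituting in (3) and renaming the constant proves the bound.

The choice between (5) and the CP may be made using $\hat\sigma_n$. If $\sigma\ne1$, it agrees with the choice based on $\sigma$ with probability tending to one. If $\sigma=1$, both schemes satisfy (S6). Finally, Proposition 1(a) transfers the bound to the optimal affine scheme. ∎
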